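\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{As}{Assumption}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Theo}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{Alg}{Algorithm}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\hat{\mathbb E}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Id}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\sC}{\mathscr C}
\newcommand{\sP}{\mathscr P}
\newcommand{\OP}{\mathcal O_{\Prob}}
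\newcommand{\oP}{o_{\Prob}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Minimax Estimation of Functional Periodic ARMA Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional periodic ARMA (fPARMA) processes describe curves whose serial dependence changes with the season. Convergence rates for their operators are known for pure autoregressions and for one constrained mixed model. This paper determines the minimax rate in Hilbert--Schmidt norm for every period and all orders, under Sobolev smoothness, polynomial spectral decay and a polynomial degree of identifiability. Upper and lower bounds agree up to constants. The operators need not commute, and the basis defining smoothness may be the unknown principal component basis. For mixed models the rate has two regimes and is always slower than $N^{-1/4}$, whereas smooth autoregressions can be estimated at rates close to $N^{-1/2}$. The result includes ordinary functional ARMA processes.
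\end{abstract}

\noindent{\small\textit{MSC 2020 subject classifications:} 62C20, 62M10, 62R10}

\noindent{\small\textit{Keywords:} ARMA; functional time series; minimax rate; periodicity; weak instruments}

\section{Introduction}

Many data sets consist of curves recorded one after another, such as daily profiles of electricity demand. They are usually treated as time series in a separable Hilbert space, and the basic models for their dependence are the functional autoregressive (fAR) and autoregressive moving average (fARMA) processes; see \citet{Bosq}. Since covariance operators are compact, estimating the coefficients of these models is an ill-posed problem.

For autoregressions, much is known about this problem. \citet{CP} and \citet{Zhao} give rates for Tikhonov estimators, \citet{MR} find the minimax prediction error of the fAR(1) model, and minimax Hilbert--Schmidt rates for spherical autoregressions appear in \citet{Sph}. For mixed models, \citet{Kuenzer} studies identifiability and consistency, and \citet{KRA} derive rates under Sobolev conditions. We know of no matching lower bound for a mixed model.

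Periodic functional autoregressions (fPAR) go back to \citet{SH}, and their estimation at order one to \citet{HZH}. The closest work to ours is that of \citet{KP}, who introduce the fPARMA$(T,p,q)$ model of period $T$. Their Theorem~5.1 bounds the errors of fPAR operators recovered from an estimate of the transition operator over a full cycle. It assumes that a block of this operator has dense image and that certain regularized inverses converge. In their worked example it gives rates close to $N^{-15/56}$ in the first season and $N^{-1/8}$ in the others. Their Corollary~6.1 treats fPARMA$(2,1,1)$ models in which one moving average operator is minus the corresponding autoregressive operator.

This article finds the optimal rate for all $T$, $p$ and $q$, with neither the dense image condition nor such a constraint. Suppose that the operators have Sobolev smoothness $\beta>1/2$ and that the variance of the $j$th coordinate of the process is of order $j^{-\alpha}$. Suppose also that the part of the regressors which can be predicted from time $t-q-1$ has variance at least of order $j^{-a}$. Put $\sigma=\alpha+2\beta$. Under the precise assumptions of Section~\ref{sec:model}, our main result, Theorem~\ref{th:main}, states that for $p,q\ge1$ the minimax rate is
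\begin{equation}\label{eq:kappa}
N^{-\beta/\kappa},\qquad \kappa=2\beta+a+1+\frac{(a-1-\sigma-\sigma^2)_+}{2\sigma}.
\end{equation}
Mixed models exist exactly when $a>\sigma+1$, and the theorem covers this whole range. In particular, $\beta/\kappa<1/4$ however smooth the operators are. For fPAR models the minimax rate is $N^{-\beta/(\sigma+1)}$, an exponent familiar from functional regression \citep{HH,IK}. In the example of \citet{KP}, this gives every exponent below $5/12$ in all seasons.

Our estimator uses the distant past as an instrument, as in the extended Yule--Walker method \citep{SSF}, together with the sample splitting of \citet{AK}. The first regime in \eqref{eq:kappa} has the form known from nonparametric and functional instrumental regression \citep{CR,Johannes}. Recent kernel analyses of that problem reach their best rates with an enlarged first-stage sample \citep{MLCG,BV}, which a single time series does not provide. The second regime is the cost of learning the instruments. It reflects the square-root threshold for many weak instruments \citep{CS,MS}. To attain it, we select at each dyadic scale of the past the few directions for which that scale is needed.

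Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:model} defines the model classes, and Section~\ref{sec:prop} records two of their properties. Sections~\ref{sec:ar} and~\ref{sec:arma} treat estimation in pure and mixed models. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\cH$ be a real, separable, infinite-dimensional Hilbert space. We write $\|\cdot\|_\cL$ and $\|\cdot\|_\cS$ for the operator and Hilbert--Schmidt norms, $|\cdot|$ for the Euclidean norm, and $x\otimes y=\langle x,\cdot\rangle y$. Operators from a Euclidean space to $\cH$ are treated as matrices with columns in $\cH$. Given an orthonormal basis $(e_j)_{j\ge1}$, put
\[
Le_j=je_j,\qquad \|\gamma\|_\beta^2=\sum_{j\ge1}j^{2\beta}\|\gamma e_j\|^2
\]
for bounded operators $\gamma$. Throughout, $\alpha>1$, $\beta>1/2$, $\varrho\in(0,1)$ and $R\ge1$ are fixed, so that $\sigma=\alpha+2\beta>2$. The constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters of the model class and of the estimator.

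\subsection{Minimax rates}

Limits are taken as $N\to\infty$. The symbols $\OP$ and $\oP$, and the phrase \emph{with high probability} (that is, with probability tending to one), are meant uniformly over the class considered. The \emph{loss} of an estimator based on $X_1,\dots,X_N$ is the largest Hilbert--Schmidt error among all autoregressive and moving average operators of all seasons.

\begin{Def}
A sequence $r_N$ is the \emph{minimax rate} over a class $\mathfrak P$ if some estimator has loss $\OP(r_N)$ and, for some $c_0>0$,
\[
\liminf_{N\to\infty}\ \inf_{\text{estimators}}\ \sup_{\mathfrak P}\ \Prob(\text{loss}\ge c_0r_N)>0.
\]
\end{Def}

\section{Functional PARMA Model}\label{sec:model}

\subsection{Model formulation}

Let $T\ge1$ and $p,q\ge0$ be known, with $p+q\ge1$. The fPARMA$(T,p,q)$ equation is
\begin{equation}\label{eq:model}
X_t=\sum_{i=1}^p\phi_{i,t}X_{t-i}+\sum_{i=1}^q\psi_{i,t}\varepsilon_{t-i}+\varepsilon_t,\qquad t\in\mathbb Z,
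\end{equation}
where the bounded operators $\phi_{i,t},\psi_{i,t}$ depend on $t$ only through the season $s\equiv t \pmod T$. We set $\phi_{i,t}=0$ for $i>p$ and $\psi_{i,t}=0$ for $i>q$. The period and the orders need not be minimal. The model is \emph{mixed} if $p,q\ge1$, and \emph{pure} otherwise.

\begin{As}\label{as:noise}
The $\varepsilon_t$ are independent, centered and square integrable, their laws are $T$-periodic, and $\E\langle x,\varepsilon_t\rangle^4\le R(\E\langle x,\varepsilon_t\rangle^2)^2$ for all $x\in\cH$.
\end{As}

For a family $\gamma=(\gamma_{i,t})$, define $g_{k,t}(\gamma)=\sum_i\gamma_{i,t}\,g_{k-i,t-i}(\gamma)$ for $k\ge1$, with $g_{0,t}=\Id$ and $g_{k,t}=0$ for $k<0$.

\begin{As}\label{as:stable}
$\|g_{k,t}(\phi)\|_\cL\le R\varrho^k$ and $\|g_{k,t}(-\psi)\|_\cL\le R\varrho^k$ for all $k\ge0$ and $t$.
\end{As}

This is a uniform version of causality and invertibility. For a single model, the first bound follows, for some $R$ and $\varrho$, from Assumption~4.1 of \citet{KP}. From now on $(X_t)$ is the causal solution of \eqref{eq:model}, and $\cF_t$ is the $\sigma$-field generated by $\varepsilon_u$, $u\le t$.

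\subsection{Model classes}

\begin{As}\label{as:smooth}
All operators satisfy $\|\phi_{i,t}\|_\beta\le R$ and $\|\psi_{i,t}\|_\beta\le R$. Moreover, for every finitely supported sequence $(x_t)\subset\cH$,
\begin{equation}\label{eq:riesz}
R^{-1}\sum_t\|L^{-\alpha/2}x_t\|^2\le\Var\Big(\sum_t\langle x_t,X_t\rangle\Big)\le R\sum_t\|L^{-\alpha/2}x_t\|^2.
\end{equation}
\end{As}

Condition \eqref{eq:riesz} says that the spectral density is comparable to $L^{-\alpha}$. It holds for some $R$ if the innovation covariances are comparable to $L^{-\alpha}$ and the operators $L^{\alpha/2}\phi_{i,t}L^{-\alpha/2}$, $L^{\alpha/2}\psi_{i,t}L^{-\alpha/2}$ are bounded and satisfy Assumption~\ref{as:stable}. Indeed, the conjugated filter is then boundedly invertible on $\ell^2(\mathbb Z;\cH)$.

\begin{As}[mixed models only]\label{as:link}
For all $t$ and $x_1,\dots,x_p\in\cH$,
\[
\Var\Big(\E\Big[\sum_{i=1}^p\langle x_i,X_{t-i}\rangle\,\Big|\,\cF_{t-q-1}\Big]\Big)\ge R^{-1}\sum_{i=1}^p\|L^{-a/2}x_i\|^2.
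\]
\end{As}

This assumption quantifies identifiability. By causality, the conditional expectation equals
\begin{equation}\label{eq:Z}
\sum_{i=1}^p\langle x_i,X_{t-i}\rangle+\sum_{i=1}^q\langle z_i,\varepsilon_{t-i}\rangle
\end{equation}
for certain $z_i\in\cH$. If it vanishes for some $x\ne0$, then \eqref{eq:model} remains true after adding $x_i\otimes v$ to $\phi_{i,t}$ and $z_i\otimes v$ to $\psi_{i,t}$, for any $v\in\cH$.

\begin{Def}
The class $\mathfrak P_{\rm fix}$ consists of the models satisfying Assumptions~\ref{as:noise}--\ref{as:link} for a given, known basis $(e_j)$. The class $\mathfrak P_{\rm pc}$ consists of the models satisfying them for some unknown basis of eigenfunctions of the covariance operator $\sC$ of $X_1$. Below, $\mathfrak P$ denotes either class.
\end{Def}

No condition is placed on the gaps between eigenvalues.

\section{Properties}\label{sec:prop}

The first result shows that predictors inherit the smoothness of the operators. It also expresses $\psi$ through $\phi$ and the one-step predictor.

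\begin{Prop}\label{pr:pred}
Let Assumptions~\ref{as:noise}--\ref{as:smooth} hold. For $0\le h\le q$ and all $u$,
\begin{equation}\label{eq:pred}
\E[X_{u+h}\mid\cF_{u-1}]=\sum_{k\ge1}\Pi_kX_{u-k},\qquad\|\Pi_k\|_\beta\lesssim\varrho^k,
\end{equation}
with operators $\Pi_k$ depending on $h$ and on the season of $u$. For $h=0$ we denote them by $\pi_{k,u}$. They satisfy
\begin{equation}\label{eq:psi}
\psi_{k,s}=\pi_{k,s}-\phi_{k,s}+\sum_{i=1}^{k-1}\psi_{i,s}\,\pi_{k-i,s-i},\qquad1\le k\le q.
\end{equation}
\end{Prop}

Smooth operators transmit little of the past. Smoothness therefore limits how well a mixed model can be identified.

\begin{Prop}\label{pr:range}
Let $p,q\ge1$. If $\mathfrak P$ is nonempty, then $a>\sigma+1$. Conversely, if $a>\sigma+1$, then $\mathfrak P$ is nonempty for all sufficiently large $R$.
\end{Prop}

\section{Estimation of the fPAR operators}\label{sec:ar}

\subsection{Estimation procedure}

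Split the sample into consecutive blocks $b=0,\dots,4$ of length $\lfloor N/5\rfloor$. For a fixed season $s$, let $\Eh_b$ denote the average over the times $t\equiv s$ in the second half of block $b$. The inverse of a singular matrix is read as zero.

For $\mathfrak P_{\rm fix}$ put $f_j=e_j$. For $\mathfrak P_{\rm pc}$ let $f_1,f_2,\dots$ be orthonormal eigenfunctions, ordered by decreasing eigenvalue, of the operator $\hat\sC=\Eh_0[X_t\otimes X_t]$ computed for season~1. Define
\[
\xi_{j,t}=j^{\alpha/2}\langle X_t,f_j\rangle,\qquad w_k=\Big\lceil\frac{k}{p+1}\Big\rceil^2,\qquad I_m=\{(j,k)\in\mathbb N^2:jw_k\le m\},
\]
and $W^m_u=(\xi_{j,u-k})_{(j,k)\in I_m}$. Fewer coordinates are kept at larger lags. As a result $|I_m|\le2(p+1)m$, and only lags $k\le(p+1)\sqrt m$ occur.

With $m=\lceil N^{1/(\sigma+1)}\rceil$, we regress $X_t$ on $W^m_t$ within each season:
\begin{equation}\label{eq:pihat}
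\hat\zeta=\Eh_1[X_tW_t^{m\top}]\big(\Eh_1[W_t^mW_t^{m\top}]\big)^{-1},\qquad
\hat\pi_{k,s}=\sum_{j:\,(j,k)\in I_m}j^{\alpha/2}f_j\otimes\hat\zeta_{jk}.
\end{equation}
Here $\hat\zeta_{jk}\in\cH$ are the columns of $\hat\zeta$. If $q=0$, put $\hat\phi_{k,s}=\hat\pi_{k,s}$ for $k\le p$. If $p=0$, define $\hat\psi_{k,s}$ by \eqref{eq:psi} with $\hat\pi$ in place of $\pi$.

\subsection{Convergence rates}

\begin{Theo}\label{th:ar}
\textnormal{(a)} For all orders $p,q$ and every season $s$,
\[
\sum_{k\ge1}\|\hat\pi_{k,s}-\pi_{k,s}\|_\cS^2=\OP\big(N^{-2\beta/(\sigma+1)}\big).
\]
\textnormal{(b)} For pure models and sufficiently large $R$, the minimax rate over $\mathfrak P$ is $N^{-\beta/(\sigma+1)}$, and the estimators above attain it.
\end{Theo}

\begin{Ex}\label{ex:ar}
Example~5.2 of \citet{KP} is a stable fPAR$(3,2)$ model. Its operators are multiples of one operator with eigenfunctions $e_j$ and eigenvalues of order $j^{-\theta}$. The innovation covariances have the same eigenfunctions and eigenvalues of order $j^{-2}$. Let $\theta>1$ and let Assumption~\ref{as:noise} hold, as it does for independent Gaussian innovations. The model then lies in $\mathfrak P_{\rm pc}$ with $\alpha=2$ and any $\beta\in(1/2,\theta-1/2)$. Up to an arbitrarily small loss, the exponents of $N^{-1}$ are as follows.
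\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
& general $\theta$ & $\theta=8$\\
\hline
\citet{KP}, season 1 & $(2\theta-1)/(4\theta+24)$ & $15/56$\\
\citet{KP}, seasons 2 and 3 & $(\theta-1)/(4\theta+24)$ & $1/8$\\
Theorem~\ref{th:ar}, all seasons & $(2\theta-1)/(4\theta+4)$ & $5/12$\\
\hline
\end{tabular}
\end{center}
\end{Ex}

\section{Estimation in fPARMA models}\label{sec:arma}

\subsection{Estimation procedure}

Let $p,q\ge1$ and $a>\sigma+1$. With $\kappa$ from \eqref{eq:kappa}, put
\[
K=\lceil N^{1/\kappa}\rceil,\qquad\mu=K^{-a-2\beta},\qquad d_\ell=2^\ell\lceil K^{(a-1)/\sigma}\rceil .
\]
Let $\ell_*$ be the first $\ell\ge1$ with $d_\ell^{-\sigma}\le\mu$, and let $d=d_{\ell_*}$. The regressors and instruments are
\[
y_t=(\xi_{j,t-i})_{i\le p,\,j\le d}\in\mathbb R^{pd},\qquad W_t=W^d_{t-q}\in\mathbb R^{I_d}.
\]
On $\mathbb R^{I_d}$, let $Q_0$ be the coordinate projection onto $I_{d_0}$, and let $Q_\ell$ be that onto $I_{d_\ell}\setminus I_{d_{\ell-1}}$ for $1\le\ell\le\ell_*$. On $\mathbb R^{pd}$, let $\Lambda$, $F$ and $J$ be the diagonal matrices whose entries at the coordinate $(i,j)$ are, respectively,
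\[
\mu j^\sigma,\qquad j^{\alpha/2}\min(j,K)^{-a/2},\qquad\mathbf 1\{i\le q\}.
\]

\begin{Alg}[fPARMA operator estimation]\label{alg}
Fix $\delta>0$. For each season $s$:
\begin{enumerate}
\item Compute $\hat B_b=\Eh_b[y_tW_t^\top](\Eh_b[W_tW_t^\top])^{-1}$ for $b=1,2,3$.
\item For $1\le\ell\le\ell_*$, let $\hat G_\ell$ be the symmetric part of $F^{-1}J\hat B_1Q_\ell\hat B_2^\top JF^{-1}$. Let $P_\ell$ be its spectral projection for the eigenvalues above $2\delta/\ell^2$.
\item Discard the remaining directions at each scale:
\[
\tilde B=\hat B_3-\sum_{\ell=1}^{\ell_*}F(J-P_\ell)F^{-1}\hat B_3Q_\ell.
\]
\item Use $\tilde BW_t$ as an instrument in the last block:
\[
\hat\vartheta=\Eh_4[X_tW_t^\top]\tilde B^\top\big(\Eh_4[y_tW_t^\top]\tilde B^\top+\Lambda\big)^{-1},\qquad
\hat\phi_{i,s}=\sum_{j\le d}j^{\alpha/2}f_j\otimes\hat\vartheta_{ij}.
\]
\item Compute $\hat\psi_{1,s},\dots,\hat\psi_{q,s}$ from \eqref{eq:psi}, using $\hat\pi$ from \eqref{eq:pihat} and $\hat\phi$, with $\hat\phi_{k,s}=0$ for $k>p$.
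\end{enumerate}
\end{Alg}

\subsection{Convergence rates}

\begin{Theo}\label{th:main}
Let $T,p,q\ge1$ and $a>\sigma+1$, and let $\mathfrak P$ be $\mathfrak P_{\rm fix}$ or $\mathfrak P_{\rm pc}$.
\begin{itemize}
\item[\textnormal{(a)}] If $\delta>0$ is sufficiently small, depending only on the parameters of the class, then Algorithm~\ref{alg} satisfies
\[
\max_{i,s}\|\hat\phi_{i,s}-\phi_{i,s}\|_\cS+\max_{i,s}\|\hat\psi_{i,s}-\psi_{i,s}\|_\cS=\OP\big(N^{-\beta/\kappa}\big).
\]
\item[\textnormal{(b)}] If $R$ is sufficiently large, there is $c_0>0$ such that, for every season $s$ and each $\gamma\in\{\phi_{1,s},\psi_{1,s}\}$,
\[
\liminf_{N\to\infty}\ \inf_{\hat\gamma}\ \sup_{\mathfrak P}\ \Prob\big(\|\hat\gamma-\gamma\|_\cS\ge c_0N^{-\beta/\kappa}\big)\ge\tfrac15 .
\]
This remains true if the supremum is restricted to Gaussian models.
\end{itemize}
Thus, for such $R$, the minimax rate is $N^{-\beta/\kappa}$.
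\end{Theo}

\begin{Ex}
Let $p=q=1$, $\phi_{1,s}=c_sL^{-\theta}$ and $\psi_{1,s}=c_s'L^{-\theta}$, with $\theta>1$ and $|c_s|,|c_s'|<1$. Let the innovations be Gaussian with covariance $L^{-\alpha}$. If $c_s+c'_s\ne0$ for all $s$, then Assumption~\ref{as:link} holds with $a=\alpha+2\theta$. Letting $\beta\uparrow\theta-1/2$ gives every exponent below $(2\theta-1)/(8\theta+2\alpha)$. The constrained model of \citet{KP}, with $T=2$, $c_2'=-c_2\ne0$ and $c_1+c_1'\ne0$, is covered with $a=\alpha+4\theta$.
\end{Ex}

\begin{Rem}
(a) By Proposition~\ref{pr:range}, $\kappa>4\beta+\alpha+2$. The minimax rate for mixed models is therefore always slower than $N^{-1/4}$.

(b) The two regimes have the following origin. The Sobolev condition allows the predictable part of the coordinates $j\asymp K$ to lie in unknown directions among $d_0$ coordinates of the past. Estimating the operators up to index $K$ requires $N\gtrsim K^{2\beta+a+1}$ if these directions are known. Learning them requires in addition $N^2\gtrsim d_0K^{2\beta+2a+1-\alpha}$. The second requirement is the stronger one exactly when $a>\sigma^2+\sigma+1$.
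\end{Rem}

\section{Proofs}\label{sec:proofs}

\subsection{Structural results}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:pred}}]
The process $Y_t=X_t-\varepsilon_t$ is bounded in $L^2$ and solves
\[
Y_t=\sum_i(\phi_{i,t}+\psi_{i,t})X_{t-i}-\sum_i\psi_{i,t}Y_{t-i}.
\]
Iterating and using Assumption~\ref{as:stable} gives \eqref{eq:pred} for $h=0$, with
\[
\pi_{k,t}=\sum_ig_{k-i,t}(-\psi)\,(\phi_{i,t-k+i}+\psi_{i,t-k+i}).
\]
The norm bound follows from $\|\gamma\gamma'\|_\beta\le\|\gamma\|_\cL\|\gamma'\|_\beta$. The coefficients for horizon $h$ satisfy $\Pi_k^{(h)}=\pi_{k+h,u+h}+\sum_{i=1}^h\pi_{i,u+h}\Pi_k^{(h-i)}$, so \eqref{eq:pred} follows by induction. Finally, insert the series for $Y$ into its recursion. The coefficients of the $X_{t-k}$ are unique by \eqref{eq:riesz}, and comparing them gives \eqref{eq:psi}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:range}}]
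Write $Y=\E[X_{t-1}\mid\cF_{t-q-1}]$ in the form \eqref{eq:pred}. Its covariance operator dominates $R^{-1}L^{-a}$, so $a>1$. Restricting each $\Pi_k$ to the $e_j$ with $(j,k)\in I_m$ approximates $Y$ within a subspace of dimension at most $|I_m|$. By \eqref{eq:riesz}, the mean squared error is at most
\[
R\sum_{(j,k)\notin I_m}j^{-\alpha}\|\Pi_ke_j\|^2\le Rm^{-\sigma}\sum_{(j,k)\notin I_m}w_k^\sigma j^{2\beta}\|\Pi_ke_j\|^2=o(m^{-\sigma}),\qquad m\to\infty.
\]
It is also at least the sum of the covariance eigenvalues beyond the first $|I_m|$, which is $\gtrsim m^{1-a}$. Hence $a>\sigma+1$. The converse follows from Steps~1 and~2 in the proof of Theorem~\ref{th:main}(b).
\end{proof}

\subsection{Auxiliary results}

For square integrable variables $(Z_t)$ indexed by the times of one season, let $|Z|_*$ be the least constant such that $\E(\sum c_tZ_t)^2\le|Z|_*^2\sum c_t^2$ for all finite real sequences $(c_t)$. This is a seminorm, and \eqref{eq:riesz} gives
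\begin{equation}\label{eq:bessel}
|Z|_*\lesssim\sum_k\|L^{-\alpha/2}x_k\|\qquad\text{if }Z_t=\sum_{k\ge0}\langle x_k,X_{t-k}\rangle.
\end{equation}

\begin{Lem}\label{le:mom}
Let $Z_t,Z_t'$ be finite sums as in \eqref{eq:bessel}. The average of $Z_tZ_t'$ over $n$ times of one season has variance $\lesssim n^{-1}|Z|_*^2\,\E Z_t'^2$.
\end{Lem}

\begin{proof}
We have
\[
\operatorname{Cov}(Z_tZ'_t,Z_uZ'_u)=\E Z_tZ_u\,\E Z'_tZ'_u+\E Z_tZ'_u\,\E Z'_tZ_u+\operatorname{cum}(Z_t,Z'_t,Z_u,Z'_u).
\]
Summed over $t,u$, the first term is the trace of a product of two covariance matrices, and is at most $n|Z|_*^2\E Z_t'^2$. The second sum is at most $\sum_{t,u}(\E Z_tZ'_u)^2$, which has the same bound by the definition of $|Z|_*$.

For the third, expand $Z_t$ and $Z'_t$ into linear functionals of the independent $\varepsilon_v$. By periodicity, the $L^2$ norms of the terms have the form $a_{t-v}$ and $a'_{t-v}$. By Assumption~\ref{as:noise} and H\"older's inequality, the cumulants sum to at most
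\[
(R+3)\sum_v\Big(\sum_ta_{t-v}a'_{t-v}\Big)^2\le(R+3)\,n\Big(\sum_ka_ka'_k\Big)^2\le(R+3)\,n\,\E Z_t^2\,\E Z_t'^2.
\]
Since $\E Z_t^2\le|Z|_*^2$, the claim follows.
\end{proof}

Let $\sP_n$ be the projection onto the span of $f_1,\dots,f_n$, with $\sP_0=0$.

\begin{Lem}\label{le:basis}
Let $\bar d\to\infty$ with $\bar d^{\,\sigma}=o(N)$. With high probability, for $\nu\in\{\alpha/2,\beta\}$, all $0\le n\le\bar d$ and all $x$ in the range of $\sP_{\bar d}$,
\begin{gather}
\|L^{-\nu}(\Id-\sP_n)\|_\cL\lesssim(n+1)^{-\nu},\qquad\|L^{-\nu}x\|^2\asymp\sum_jj^{-2\nu}\langle x,f_j\rangle^2,\label{eq:basis}\\
\sum_jj^{-a}\langle x,f_j\rangle^2\lesssim\|L^{-a/2}x\|^2+\bar d^{\,-\sigma}\|x\|^2.\label{eq:basis2}
\end{gather}
\end{Lem}

\begin{proof}
Only $\mathfrak P_{\rm pc}$ needs an argument. By \eqref{eq:riesz}, the eigenvalue of $\sC$ at $e_j$ is $\asymp j^{-\alpha}$. Hence $\|L^{-\nu}x\|\asymp\|\sC^{\nu/\alpha}x\|$ for each fixed $\nu>0$. Put $\tau=\bar d^{\,-\alpha}/\log\bar d$. Lemma~\ref{le:mom} gives $\E\|\hat\sC-\sC\|_\cS^2\lesssim N^{-1}$ and, because $\alpha+1<\sigma$,
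\[
\E\|(\hat\sC-\sC)(\sC+\tau)^{-1}\|_\cS^2\lesssim\frac1N\sum_j\frac{j^{-\alpha}}{(j^{-\alpha}+\tau)^2}\lesssim\frac{\tau^{-1-1/\alpha}}N\to0.
\]
So, with high probability, $\|\hat\sC-\sC\|_\cS\le\bar d^{\,-\sigma/2}$ and $\|(\hat\sC+\tau)x\|\asymp\|(\sC+\tau)x\|$ on $\cH$. Since $t\mapsto t^r$ is operator monotone for $0\le r\le1$, also $\|(\hat\sC+\tau)^rx\|\asymp\|(\sC+\tau)^rx\|$ for these $r$. Taking $r=1/2$ and using the min--max principle shows that the $j$th eigenvalue of $\hat\sC$ is $\asymp j^{-\alpha}$ for $j\le\bar d+1$.

For $r>1$ the function $t^r$ is Lipschitz on the two spectra, and expansion in the two eigenbases gives $\|\hat\sC^r-\sC^r\|_\cS\lesssim\|\hat\sC-\sC\|_\cS$. Consequently each of $\|\sC^rx\|$ and $\|\hat\sC^rx\|$ is bounded by a constant times the sum of the other and an error. The error is $\tau^r\|x\|$ if $r\le1$, and $\bar d^{\,-\sigma/2}\|x\|$ if $r>1$. For $r=\nu/\alpha$ it is $o(\bar d^{\,-\nu})\|x\|$ whenever $r\le1$ or $\nu<\sigma/2$, and it can then be absorbed. This proves \eqref{eq:basis}. The choice $\nu=a/2$ proves \eqref{eq:basis2}.
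\end{proof}

In the upper bounds we take for $\bar d$ the largest truncation level used, and we work on the event of Lemma~\ref{le:basis}. Population quantities are computed with the $f_j$ held fixed. By \eqref{eq:riesz} and \eqref{eq:basis}, any finite family of the $\xi_{j,t}$ with $j\le\bar d$ has a covariance matrix with eigenvalues $\asymp1$, and each coordinate has $|\cdot|_*\lesssim1$.

\begin{Lem}\label{le:approx}
Let $Y$ be a series as in \eqref{eq:pred}. For $m\le\bar d$, let $\zeta^mW_u^m$ be its best linear approximation by $W_u^m$, and put $\Pi_k^m=\sum_jj^{\alpha/2}f_j\otimes\zeta^m_{jk}$. Then, for $m'\le m$,
\begin{gather*}
\E\|Y-\zeta^mW_u^m\|^2\lesssim m^{-\sigma},\qquad\sum_{(j,k)\in I_m\setminus I_{m'}}\|\zeta^m_{jk}\|^2\lesssim(m')^{-\sigma},\\
\sum_k\|\Pi_k-\Pi_k^m\|_\cS^2\lesssim m^{-2\beta},\qquad\sum_k\|(\Pi_k-\Pi_k^m)L^{-\alpha/2}\|_\cS\lesssim m^{1/4-\sigma/2}.
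\end{gather*}
\end{Lem}

\begin{proof}
Put $\bar\Pi_k=\Pi_k\sP_{\lfloor m/w_k\rfloor}$ and write $\sum_k\bar\Pi_kX_{u-k}=\bar\zeta W_u^m$. By \eqref{eq:basis},
\begin{equation}\label{eq:trunc}
\|\Pi_k-\bar\Pi_k\|_\cS\lesssim\varrho^k(w_k/m)^\beta,\qquad\|(\Pi_k-\bar\Pi_k)L^{-\alpha/2}\|_\cS\lesssim\varrho^k(w_k/m)^{\sigma/2}.
\end{equation}
Thus $\E\|Y-\bar\zeta W_u^m\|^2\lesssim m^{-\sigma}$, which gives the first claim. Since the covariance of $W_u^m$ is bounded below, it follows that $\|\zeta^m-\bar\zeta\|_\cS^2\lesssim m^{-\sigma}$ and, padding with zeros, that $\|\zeta^m-\zeta^{m'}\|_\cS^2\lesssim(m')^{-\sigma}$. The latter gives the second claim. The former gives
\[
\sum_k\|\bar\Pi_k-\Pi_k^m\|_\cS^2\lesssim m^{\alpha-\sigma},\qquad\sum_k\|(\bar\Pi_k-\Pi_k^m)L^{-\alpha/2}\|_\cS^2\lesssim m^{-\sigma}.
\]
These sums have at most $(p+1)\sqrt m$ nonzero terms. The last two claims now follow from \eqref{eq:trunc} and the Cauchy--Schwarz inequality.
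\end{proof}

\paragraph{Dependence between blocks.}
We use the coupling of \citet{HK}. For $b\ge1$, let $X^{(b)}$ be the solution of \eqref{eq:model} in which the innovations before block $b$ are replaced by a fresh independent copy. Let $\cG_b$ be generated by the innovations up to the end of block $b$ and the copies used for blocks $1,\dots,b$. Then $X^{(b)}$ has the law of $X$ and is independent of $\cG_{b-1}$.

All lags used are $o(N)$, so $\E\|X_t-X_t^{(b)}\|^2$ is exponentially small in $N$ at every time entering $\Eh_b$. All dimensions and normalizations are polynomial in $N$. With high probability, replacing $X$ by $X^{(b)}$ therefore changes the sample moment matrices of block $b$ by exponentially small amounts. The same holds for the least squares coefficients, since the sample Gram matrices are shown below to have bounded inverses with high probability.

Call a $\cG_b$-measurable matrix $V$ \emph{regular} if there is an event $\mathcal E\in\cG_b$ of high probability such that
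\begin{equation}\label{eq:regular}
\E\big[\mathbf 1_{\mathcal E}\|D_1VD_2\|_\cS\,\big|\,\cG_{b-1}\big]\lesssim N^{-1/2}\|D_1\|_\cS\|D_2\|_\cS
\end{equation}
for all $\cG_{b-1}$-measurable $D_1,D_2$. An additive error whose norm is at most $N^{-1/2}$ with high probability does not affect regularity. We may thus compute the moments in block $b$ as if that block were independent of $\cG_{b-1}$.

\subsection{Upper bounds}

\begin{proof}[\textbf{Proof of Theorem \ref{th:ar}(a)}]
Here $m^\sigma=o(N)$. By Lemma~\ref{le:mom}, the sample Gram matrix of $W_t^m$ has mean squared Hilbert--Schmidt error $\lesssim m^2/N\to0$, so its inverse is bounded with high probability. Apply Lemma~\ref{le:approx} to $Y=X_t-\varepsilon_t$. The residual $v_t=X_t-\zeta^mW_t^m$ is uncorrelated with $W_t^m$, and $\E\|v_t\|^2\lesssim1$. Lemma~\ref{le:mom}, with $Z$ a coordinate of $W^m_t$, gives $\E\|\Eh_1[v_tW_t^{m\top}]\|_\cS^2\lesssim m/N$. Hence $\|\hat\zeta-\zeta^m\|_\cS^2=\OP(m/N)$, and
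\[
\sum_k\|\hat\pi_{k,s}-\pi_{k,s}\|_\cS^2\lesssim m^\alpha\|\hat\zeta-\zeta^m\|_\cS^2+m^{-2\beta}=\OP(m^{-2\beta}).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}(a)}]
Fix the season. The definitions of $\kappa$, $\mu$ and $F$ give
\begin{equation}\label{eq:sizes}
\frac KN\lesssim\mu,\qquad\frac{d_0K^{a+1-\alpha}}{N^2}\lesssim\mu,\qquad\|F^{-1}\|_\cL^2\le K^{a-\alpha},\qquad\|F^{-1}\|_\cS^2\lesssim K^{a+1-\alpha}.
\end{equation}
It follows that
\begin{equation}\label{eq:sizes2}
\mu\|F^{-1}\|_\cS^2\lesssim K^{1-\sigma},\qquad N^{-1}\|F^{-1}\|_\cS^2\lesssim K^{-\sigma}.
\end{equation}
Moreover, $K\le d$, $2^{\ell_*}\lesssim K$ and $d^\sigma\asymp\mu^{-1}=o(N)$. In particular $d^2=o(N)$, and Lemma~\ref{le:basis} applies.

\medskip\noindent\emph{Step 1: population matrices.}
Put $C=\E W_tW_t^\top$, $A=\E y_tW_t^\top$ and $B=AC^{-1}$. Let $\bar y_t=\E[y_t\mid\cF_{t-q-1}]$ and $\rho_t=\bar y_t-BW_t$. The coordinates of $y_t$ with $i>q$ are coordinates of $W_t$, so $\rho_t=J\rho_t$.

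For $x\in\mathbb R^{pd}$ let $\tilde x_i=\sum_jj^{\alpha/2}x_{ij}f_j$. Then $x^\top y_t=\sum_i\langle\tilde x_i,X_{t-i}\rangle$, and $\|\tilde x\|^2=\sum_i\|\tilde x_i\|^2$ is at most both $K^a|Fx|^2$ and $d^\alpha|x|^2$. Apply Lemma~\ref{le:approx} with $u=t-q$ to $\E[X_{t-i}\mid\cF_{t-q-1}]$, $i\le\min(p,q)$. Together with \eqref{eq:bessel}, this gives
\begin{equation}\label{eq:rho}
\E(x^\top\rho_t)^2\lesssim\mu\|\tilde x\|^2,\qquad|x^\top\rho|_*\lesssim d^{1/4-\beta}|x|\le|x|.
\end{equation}
It also shows that the matrices $E_\ell=F^{-1}JBQ_\ell$ satisfy
\begin{equation}\label{eq:shell}
\|E_\ell\|_\cS^2\lesssim K^ad_{\ell-1}^{-\sigma}\lesssim K2^{-\ell\sigma},\qquad1\le\ell\le\ell_*.
\end{equation}

Let $M=BCB^\top+\Lambda$, and let $M_0$ be diagonal with entries $j^{\alpha-a}+\mu j^\sigma$, so that $M_0\ge F^2$. We have $x^\top BCB^\top x=\E(x^\top\bar y_t)^2-\E(x^\top\rho_t)^2$. Assumption~\ref{as:link}, \eqref{eq:basis2} and \eqref{eq:rho} therefore give
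\[
x^\top M_0x\lesssim x^\top Mx+\mu\|\tilde x\|^2\le x^\top Mx+K^{-2\beta}x^\top M_0x.
\]
Thus $M\gtrsim M_0$ for large $N$. Since $C$ has eigenvalues $\asymp1$ and $\beta>1/2$,
\begin{equation}\label{eq:M}
\begin{gathered}
\|M^{-1/2}D\|_\cL\lesssim1\quad\text{for }D\in\{A,B,F,\Lambda^{1/2}\},\\
\|M^{-1/2}F\|_\cS^2\lesssim K+\sum_{j>K}(K/j)^{2\beta}\lesssim K.
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 2: sampling errors.}
We show that $V_b=\hat B_b-B$ is regular for $b=1,2,3$. The residual $v_t=y_t-BW_t$ equals $(y_t-\bar y_t)+\rho_t$. The first part depends only on $\varepsilon_{t-q},\dots,\varepsilon_{t-1}$ and has bounded covariance matrix. With \eqref{eq:rho}, this gives $|x^\top v|_*\lesssim|x|$. Put $\Sigma=\Eh_b[v_tW_t^\top]$ and $\hat C=\Eh_b[W_tW_t^\top]$. Lemma~\ref{le:mom}, applied entry by entry, yields
\[
\E\|D_1\Sigma D_2\|_\cS^2\lesssim\frac{\|D_1\|_\cS^2\|D_2\|_\cS^2}N,\qquad\E\|(\hat C-C)D_2\|_\cS^2\lesssim\frac{d\|D_2\|_\cS^2}N.
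\]
As $d^2=o(N)$, we have $\|\hat C^{-1}\|_\cL\lesssim1$ with high probability. On this event
\[
V_b=\Sigma C^{-1}-\Sigma\hat C^{-1}(\hat C-C)C^{-1}.
\]
By the Cauchy--Schwarz inequality, the left side of \eqref{eq:regular} is $\lesssim(N^{-1/2}+d/N)\|D_1\|_\cS\|D_2\|_\cS$, so $V_b$ is regular. On the same event $V_b=JV_b$, because least squares fits the rows with $i>q$ exactly.

The matrix $V_4=\Eh_4[y_tW_t^\top]-A$ is regular as well, since $|x^\top y|_*\lesssim|x|$.

Let $\vartheta$ have columns $\vartheta_{ij}=j^{-\alpha/2}\phi_{i,s}f_j$. Write $\Eh_4[(X_t-\vartheta y_t)W_t^\top]=U_0+U$, where $U_0$ is the population mean. The moving average part of $X_t$ is independent of $W_t$, so only $\sum_i\phi_{i,s}(\Id-\sP_d)X_{t-i}$ contributes to $U_0$. By \eqref{eq:basis},
\begin{equation}\label{eq:bias}
\|U_0\|_\cS^2\lesssim d^{-\sigma}\le\mu,\qquad\|\vartheta\Lambda^{1/2}\|_\cS^2=\mu\sum_{i\le p,\,j\le d}j^{2\beta}\|\phi_{i,s}f_j\|^2\lesssim\mu.
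\end{equation}
Finally, $\sum_j|\langle e_j,X\rangle|_*^2\lesssim1$ and $\|\vartheta\|_\cS\lesssim1$. By Lemma~\ref{le:mom}, $U$ therefore satisfies \eqref{eq:regular} with $D_1$ and its norm deleted.

\medskip\noindent\emph{Step 3: the selected instruments.}
Let $G_\ell=E_\ell E_\ell^\top$. With high probability, $\hat G_\ell-G_\ell$ is the symmetric part of
\[
F^{-1}V_1E_\ell^\top+E_\ell V_2^\top F^{-1}+F^{-1}V_1Q_\ell V_2^\top F^{-1}.
\]
Apply \eqref{eq:regular} first to $V_2$ and then to $V_1$. On the intersection of their two events, the expected Hilbert--Schmidt norm of this matrix is, by \eqref{eq:sizes}, \eqref{eq:sizes2} and \eqref{eq:shell},
\[
\lesssim N^{-1/2}\|F^{-1}\|_\cS\sqrt K+N^{-1}\|F^{-1}\|_\cS^2\sqrt{d_\ell}\lesssim2^{\ell/2}K^{(1-\sigma)/2}.
\]
The sum over $\ell\le\ell_*$ is $\lesssim K^{1-\sigma/2}=o(\ell_*^{-2})$. Hence, on an event in $\cG_2$ of high probability, $\|\hat G_\ell-G_\ell\|_\cL\le\delta/\ell^2$ for all $\ell$. We work on this event. Since $P_\ell\le J$,
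\begin{equation}\label{eq:select}
\|(J-P_\ell)E_\ell\|_\cL^2\le\frac{3\delta}{\ell^2},\qquad\operatorname{rank}P_\ell\le\frac{\ell^2}\delta\operatorname{tr}G_\ell\lesssim\ell^2K2^{-\ell\sigma}.
\end{equation}
Decompose $\tilde B=\bar B+\tilde V$, where
\[
\bar B=B-\sum_{\ell\ge1}F(J-P_\ell)E_\ell,\qquad\tilde V=V_3Q_0+\sum_{\ell\ge1}FP_\ell F^{-1}V_3Q_\ell.
\]
The $Q_\ell$ are mutually orthogonal, so \eqref{eq:select} gives $\|F^{-1}(\bar B-B)\|_\cL^2\le5\delta$. Put
\[
S=A\bar B^\top+\Lambda=M+A(\bar B-B)^\top.
\]
The constants in \eqref{eq:M} do not depend on $\delta$. For small $\delta$ we thus have $\|M^{-1/2}(S-M)M^{-1/2}\|_\cL\le1/2$, and so $\|M^{1/2}S^{-1}M^{1/2}\|_\cL\le2$. Also $\|M^{-1/2}\bar B\|_\cL\lesssim1$. With $H=\Id-\bar B^\top S^{-1}A$, the bounds \eqref{eq:M} and \eqref{eq:bias} give
\begin{equation}\label{eq:S}
\begin{gathered}
\|H\|_\cL+\|FS^{-1}F\|_\cL\lesssim1,\qquad\|\bar B^\top S^{-1}F\|_\cS+\|FS^{-1}A\|_\cS\lesssim\sqrt K,\\
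\|U_0\bar B^\top S^{-1}F\|_\cS+\|\vartheta\Lambda S^{-1}F\|_\cS+\|U_0H\|_\cS+\|\vartheta\Lambda S^{-1}A\|_\cS\lesssim\sqrt\mu.
\end{gathered}
\end{equation}
All these matrices are $\cG_2$-measurable.

Now apply \eqref{eq:regular} to each summand of $\tilde V$, using $\|P_\ell F^{-1}\|_\cS^2\le K^{a-\alpha}\operatorname{rank}P_\ell$ and $\|Q_\ell\|_\cS^2\lesssim2^\ell d_0$. By \eqref{eq:select} and \eqref{eq:sizes},
\begin{equation}\label{eq:V1}
\|F^{-1}\tilde V\|_\cS=\OP\bigg(\Big(\frac{d_0K^{a+1-\alpha}}N\Big)^{1/2}\Big(1+\sum_{\ell\ge1}\ell\,2^{\ell(1-\sigma)/2}\Big)\bigg)=\OP\big(\sqrt{N\mu}\big).
\end{equation}
Using instead $\|P_\ell F^{-1}\|_\cS\le\|F^{-1}\|_\cS$ and \eqref{eq:sizes2}, we obtain for $\cG_2$-measurable $D$
\begin{equation}\label{eq:V2}
\|D\tilde V^\top F^{-1}\|_\cS=\OP\big(K^{-\sigma/2}\log K\big)\,\|D\|_\cS.
\end{equation}

\medskip\noindent\emph{Step 4: the estimating equation.}
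Let $\hat S=(A+V_4)\tilde B^\top+\Lambda$. If $\hat S$ is invertible, then $h=\hat\vartheta-\vartheta$ solves
\[
h\hat S=(U_0+U)\tilde B^\top-\vartheta\Lambda.
\]
For any solution $h$, put $r=U_0+U-hV_4$ and $z=(r-hA)\tilde V^\top$. The equation becomes the first identity below, and substituting that identity into the definition of $z$ gives the second:
\begin{equation}\label{eq:system}
h=(r\bar B^\top+z-\vartheta\Lambda)S^{-1},\qquad z=rH\tilde V^\top-(z-\vartheta\Lambda)S^{-1}A\tilde V^\top.
\end{equation}
Condition on $\cG_3$ and use Step~2 with \eqref{eq:sizes}, \eqref{eq:sizes2}, \eqref{eq:S} and \eqref{eq:V1}. This gives
\begin{align*}
\|U\bar B^\top S^{-1}F\|_\cS+\|UH\tilde V^\top F^{-1}\|_\cS&=\OP(\sqrt\mu),\\
\|F^{-1}V_4\bar B^\top S^{-1}F\|_\cS+\|F^{-1}V_4H\tilde V^\top F^{-1}\|_\cS&=\OP(K^{(1-\sigma)/2}).
\end{align*}
From \eqref{eq:S} and \eqref{eq:V2},
\[
\|(U_0H+\vartheta\Lambda S^{-1}A)\tilde V^\top F^{-1}\|_\cS=\oP(\sqrt\mu),\qquad\|FS^{-1}A\tilde V^\top F^{-1}\|_\cS=\oP(1).
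\]
Multiply the identities in \eqref{eq:system} on the right by $F$ and $F^{-1}$, respectively. With coefficients that do not depend on $h$, we get
\begin{align*}
\|hF\|_\cS&\le\OP(\sqrt\mu)+\oP(1)\|hF\|_\cS+\mathcal O(1)\|zF^{-1}\|_\cS,\\
\|zF^{-1}\|_\cS&\le\OP(\sqrt\mu)+\oP(1)\|hF\|_\cS+\oP(1)\|zF^{-1}\|_\cS.
\end{align*}
Solutions of $h\hat S=0$ satisfy the same inequalities without the terms $\OP(\sqrt\mu)$. With high probability they must vanish, so $\hat S$ is invertible. The inequalities then give $\|(\hat\vartheta-\vartheta)F\|_\cS=\OP(\sqrt\mu)$. Therefore
\[
\sum_{i\le p}\|\hat\phi_{i,s}-\phi_{i,s}\|_\cS^2\lesssim K^a\|(\hat\vartheta-\vartheta)F\|_\cS^2+d^{-2\beta}=\OP(K^{-2\beta}).
\]
Since $\kappa>\sigma+1$, Theorem~\ref{th:ar}(a) shows that the errors of $\hat\pi$ are of smaller order. Induction on $k$ in \eqref{eq:psi} gives $\|\hat\psi_{k,s}-\psi_{k,s}\|_\cS=\OP(K^{-\beta})$.
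\end{proof}

\subsection{Lower bounds}

We use Assouad's method \citep[Chapter~2]{Tsybakov}. The instruments are hidden by a Gaussian prior on their coefficients, as in the random effects model of \citet{CI}.

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}(b)}]
\emph{Step 1: a family of models.}
Take $K$ and $d_0$ as in Section~\ref{sec:arma}, so that $d_0/K\to\infty$. Let
\[
\cJ=\{3i+1:K\le i<2K\},\qquad\cK=\{3i-1:1\le i\le d_0\}.
\]
Call $\Xi\in\mathbb R^{\cJ\times\cK}$ \emph{admissible} if its $K$ singular values lie in $[1/2,2]$. For such $\Xi$, define $\Theta$ by
\[
\Theta e_{3j}=e_j\quad(j\notin\cJ),\qquad\Theta e_k=\sum_{j\in\cJ}\Xi_{jk}e_j\quad(k\in\cK),
\]
and by zero on the other basis vectors. Then $\|x\|/2\le\|\Theta^*x\|\le2\|x\|$. For $\omega\in\{-1,1\}^\cJ$ and small constants $c,c'\in(0,1)$, put
\[
D=cL^{-a/2}\Theta L^{\alpha/2},\qquad h_\omega=c'K^{-\beta-1/2}\sum_{j\in\cJ}\omega_j(j/K)^{a/2}e_j,\qquad\Delta=h_\omega\otimes e_1.
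\]
Let the $\varepsilon_t$ be i.i.d.\ Gaussian with covariance $L^{-\alpha}$. In every season, start from $\phi_1=\Delta$, $\psi_1=-\Delta$ and all other operators zero. Then add $D$ to $\psi_q$ if $p\le q$, and to $\phi_p$ if $p>q$.

Write $\bar p=\max(p,q)$. Let $\eta=\varepsilon$ if $p\le q$ and $\eta=X$ if $p>q$. The model equation is $X_t-\varepsilon_t=D\eta_{t-\bar p}+\Delta(X_{t-1}-\varepsilon_{t-1})$. Since $\Delta^2=0$,
\begin{equation}\label{eq:hard}
X_t=\varepsilon_t+D\eta_{t-\bar p}+\Delta D\eta_{t-\bar p-1}.
\end{equation}

\medskip\noindent\emph{Step 2: the models belong to both classes.}
We have $\|h_\omega\|\to0$, $\|\Delta\|_\beta\lesssim c'$ and, because $a>\sigma+1$,
\[
\|D\|_\beta^2\lesssim c^2\Big(\sum_jj^{\sigma-a}+d_0^\sigma K^{1-a}\Big)\lesssim c^2.
\]
For small $c$ and large $N$, the norms of all the operators sum to at most $\varrho^{\bar p}$. Assumption~\ref{as:stable} then follows by induction on $k$. After conjugation by $L^{\alpha/2}$, the two coefficients in \eqref{eq:hard} have norms at most $2c$ and $2c\|h_\omega\|$. The conjugated filter from $\varepsilon$ to $X$, or its inverse, thus differs from the identity by at most $1/2$ in norm. This gives \eqref{eq:riesz}.

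To check Assumption~\ref{as:link}, pad $x$ and $z$ in \eqref{eq:Z} with zeros to length $\bar p$. Put $v=x$ if $p\le q$ and $v=-z$ otherwise. Then \eqref{eq:Z} equals
\[
\sum_{i\le\bar p}\langle x_i+z_i,\eta_{t-i}\rangle+\sum_{i\le\bar p}\langle D^*v_i,\eta_{t-\bar p-i}\rangle+\sum_{i\le\bar p}\langle D^*\Delta^*v_i,\eta_{t-\bar p-i-1}\rangle.
\]
The first two sums involve distinct times, and $\eta$ satisfies \eqref{eq:riesz}. Their total therefore has variance
\[
\gtrsim\sum_i\|L^{-\alpha/2}(x_i+z_i)\|^2+c^2\sum_i\|L^{-a/2}v_i\|^2.
\]
The third sum has variance $\lesssim c^2\|h_\omega\|^2\sum_i\|L^{-a/2}v_i\|^2$, which is negligible in comparison. As $\|L^{-a/2}x_i\|\le\|L^{-\alpha/2}(x_i+z_i)\|+\|L^{-a/2}v_i\|$, the models lie in $\mathfrak P_{\rm fix}$ once $R$ is large.

For $\mathfrak P_{\rm pc}$, write $\varepsilon_{j,t}=\langle\varepsilon_t,e_j\rangle$ and iterate \eqref{eq:hard}. With $n\ge0$ and $k\in\cK$, the coordinate $\langle X_t,e_j\rangle$ is a linear combination of
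\begin{itemize}
\item the $\varepsilon_{3^nj,\,t-n\bar p}$, if $j\notin\cJ\cup\{1\}$;
\item $\varepsilon_{j,t}$ and the $\varepsilon_{3^nk,\,t-(n+1)\bar p}$, if $j\in\cJ$;
\item the $\varepsilon_{3^n,\,t-n\bar p}$ and the $\varepsilon_{3^nk,\,t-(n+1)\bar p-1}$, if $j=1$.
\end{itemize}
No $k\in\cK$ is divisible by $3$, so the families belonging to two different coordinates are disjoint unless both coordinates lie in $\cJ$. Hence $\sC$ is diagonal apart from its $\cJ$ block. A rotation within this block produces an eigenbasis. Since $\cJ\subset(3K,6K)$, the rotation changes the norms in our assumptions by bounded factors. So the models also lie in $\mathfrak P_{\rm pc}$ for large $R$.

\medskip\noindent\emph{Step 3: reduction to a matrix experiment.}
Reveal all $\varepsilon_{j,t}$ with $j\not\equiv1\pmod3$ and $t\in\mathbb Z$. They determine the corresponding coordinates of $X$ and $\eta$, through maps that do not involve $(\Xi,\omega)$. In particular they determine $u_t=(k^{\alpha/2}\langle\eta_t,e_k\rangle)_{k\in\cK}$. By Lemma~\ref{le:mom} and $d_0^2=o(N)$, there is a constant $C_1$ such that the event
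\[
\mathcal B=\Big\{\sum_{t=-\bar p}^Nu_tu_t^\top\le C_1N\,\Id\Big\}
\]
has high probability. Given the revealed variables, only the coordinates in $\cJ\cup\{1\}$ carry information on $(\Xi,\omega)$. After rescaling and subtracting known terms, they are
\[
cj^{(\alpha-a)/2}(\Xi u_{t-\bar p})_j\quad(j\in\cJ),\qquad cc'K^{-\beta-(a+1)/2}\,\omega^\top\Xi u_{t-\bar p-1},
\]
each observed for $1\le t\le N$ in independent standard Gaussian noise.

A Gaussian regression with unit noise, parameter $\lambda$ and design $\mathbf X$ satisfying $\mathbf X^\top\mathbf X\le\tau^2\Id$ can be simulated from an observation of $\tau\lambda+\mathcal N(0,\Id)$. Indeed, multiply this observation by $\mathbf X/\tau$ and add independent $\mathcal N(0,\Id-\mathbf X\mathbf X^\top/\tau^2)$ noise. On $\mathcal B$, the data can therefore be simulated from
\begin{equation}\label{eq:matrix}
Y_1=\tau_1\Xi+Z_1,\qquad Y_2=\tau_2\Xi^\top\omega+Z_2,
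\end{equation}
where $Z_1,Z_2$ have independent standard Gaussian entries and
\[
\tau_1^2=C_1NK^{\alpha-a},\qquad\tau_2^2=C_1c'^2NK^{-2\beta-a-1}.
\]

\medskip\noindent\emph{Step 4: the Bayes risk.}
In \eqref{eq:matrix}, let $\omega$ be uniform and, independently, let $\Xi$ have i.i.d.\ $\mathcal N(0,1/d_0)$ entries. The singular values of $\Xi$ lie within $\sqrt{K/d_0}+x$ of $1$ with probability at least $1-2e^{-d_0x^2/2}$ \citep[Theorem~II.13]{DS}. Thus $\Xi$ is admissible with high probability.

The matrix $Y_1$ is independent of $\omega$, and each of its rows has expected squared norm $d_0+\tau_1^2$. Given $Y_1$ and $\omega$,
\[
Y_2\sim\mathcal N\bigg(\frac{\tau_1\tau_2}{d_0+\tau_1^2}\,Y_1^\top\omega,\ \Big(1+\frac{K\tau_2^2}{d_0+\tau_1^2}\Big)\Id\bigg).
\]
If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the corresponding laws of $(Y_1,Y_2)$ is therefore at most
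\[
\frac{2\tau_1^2\tau_2^2}{d_0+\tau_1^2}\lesssim c'^2\min\Big\{\frac N{K^{2\beta+a+1}},\ \frac{N^2}{d_0K^{2\beta+2a+1-\alpha}}\Big\}\lesssim c'^2.
\]
The last inequality holds because the first entry of the minimum is bounded when $a\le\sigma^2+\sigma+1$, and the second is bounded otherwise.

For small $c'$, Pinsker's inequality bounds the total variation distance by $1/4$. Any estimator of $\omega$ then errs in each coordinate with probability at least $3/8$. Hence it errs in at least $K/8$ coordinates with probability at least $1/4$. Remove the event that $\mathcal B$ fails or $\Xi$ is not admissible. It follows that, for large $N$ and every estimator based on $X_1,\dots,X_N$, some model of Step~1 produces at least $K/8$ errors with probability at least $1/5$.

Finally, $De_j=0$ for $j\in\cJ$, so $\langle\phi_{1,s}e_j,e_1\rangle=-\langle\psi_{1,s}e_j,e_1\rangle=\langle h_\omega,e_j\rangle$. Estimate $\omega$ from the signs of the corresponding entries of $\hat\gamma$. If $K/8$ signs are wrong, then $\|\hat\gamma-\gamma\|_\cS^2\ge c'^2K^{-2\beta}/8$.
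\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:ar}(b)}]
The upper bound follows from part (a), using $\pi_{k,s}=\phi_{k,s}$ if $q=0$ and \eqref{eq:psi} if $p=0$.

For the lower bound, let $K=\lceil N^{1/(\sigma+1)}\rceil$, and define $\cJ$, $\Delta$ and $\varepsilon_t$ as in the previous proof with $a=\alpha$. Let the only nonzero operator be $\phi_1=\Delta$ if $q=0$, or $\psi_1=\Delta$ if $p=0$. In both cases $X_t=\varepsilon_t+\Delta\varepsilon_{t-1}$. The covariance operator is diagonal, and Assumptions~\ref{as:noise}--\ref{as:smooth} are checked as in Step~2. Given all $\varepsilon_{j,t}$ with $j\ge2$, the first coordinate of $X_t$ follows a Gaussian regression. Changing one sign of $\omega$ gives a Kullback--Leibler divergence $\lesssim c'^2NK^{-2\beta-1-\alpha}\le c'^2$. The argument with signs in Step~4 now yields the lower bound of order $K^{-\beta}$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

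We have determined the minimax Hilbert--Schmidt rate for fPARMA operators of every period and all orders. Pure models can be estimated as accurately as a functional linear regression. Mixed models are strictly harder, because the smoothness that makes their operators easy to approximate also weakens their identification. When $a>\sigma^2+\sigma+1$, learning which part of the past is informative slows the rate further.

The results assume the two-sided bound \eqref{eq:riesz} and $\beta>1/2$, and they are rates in probability. The estimators use $\alpha$, $\beta$, $a$ and a threshold that depends on the class. Adaptation to these quantities, and optimal rates under exponential spectral decay, remain open.

\end{document}
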